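\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Classifying Triple-Differences Designs under Staggered Adoption and Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under staggered adoption, triple-differences regression uses treated observations as controls. The recommended remedy is to impute counterfactuals from a three-way fixed effects model fit to untreated observations. This paper classifies the worst-case behavior of both estimators for every family of observation histories. With $n$ units and strata, the largest negative weight in the regression and the largest weight in the imputation estimator are both bounded, both of order $\sqrt n$, or both exponential in $n$. Two combinatorial conditions determine which case holds. The first class, which includes balanced panels, is exactly the class in which imputation is always a convex average of ``clean'' triple-difference comparisons, and I give the decomposition. In the second, clean comparisons still determine what is identified, but imputation can fall outside their range. In the third, an effect can be identified without any clean comparison, and every estimator of it can have exponentially large worst-case risk. For imputation, late entry into the panel or gaps after a common first period each give the second class. Their combination, which is typical of trade data, gives the third.
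\end{abstract}

\section{Introduction}

Many triple-differences designs have no single placebo group. A regulation reaches different industries at different dates in different states, or an agreement covers different pairs of countries in different years. Researchers analyze such designs with three sets of fixed effects: unit-stratum, unit-time and stratum-time. Strezhnev (2023) decomposes the resulting triple-differences regression (TDR) in a balanced panel and shows that many of its 2x2x2 comparisons use treated observations as placebos. Following Borusyak, Jaravel and Spiess (2024) and Liu, Wang and Xu (2024), he recommends fitting the fixed effects to the controls and imputing the counterfactuals, so that only clean placebos are used.

This leaves two questions. The first is what the imputation estimator compares. It is unbiased under the fixed effects model, but that does not make it an average of clean triple differences, and it does not say which effects are identified or how precisely. The second, which Strezhnev lists as open, is what happens to the weights when cells are missing. His own application, to the effect of the GATT/WTO on trade, is far from balanced: new states enter the panel and zero trade flows are dropped.

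This paper shows that the two questions have a common answer. Call the set of periods in which a unit-stratum pair enters the fit its \textit{history}. Fix the histories that may occur and consider all designs with $n$ units and strata that use them. The main result, Theorem \ref{thm:main}, is that there are exactly three kinds of worst-case behavior.

In Class I, which contains balanced panels and panels with attrition, the weights of both estimators are bounded. Imputation is a convex average of clean comparisons, although these must be allowed to be longer than a 2x2x2. In Class II, the weights can grow like $\sqrt n$ and no faster. An effect is identified exactly when it has a clean comparison, but imputation need not average these comparisons. In Class III, the weights can be exponential in $n$. So can the minimax risk for an identified effect, which means that no other estimator repairs the problem. For example, there is a three-period panel in which deleting 100 cells leaves every effect identified but raises the smallest attainable worst-case root mean squared error for the average effect from below $3.5$ to above eight million.

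This paper builds on the analysis of two-way fixed effects weights by de Chaisemartin and D'Haultf\oe uille (2020) and Goodman-Bacon (2021), and of the 2x2x2 design by Olden and M\o en (2022). Later work on triple differences develops doubly robust estimators (Ortiz-Villavicencio and Sant'Anna, 2025), stacked estimators and event-study decompositions (Hsieh, 2026), and imputation with moderator-specific time effects (Zhang, Qin and Xu, 2026). These papers study designs organized around an eligibility indicator or a moderator. The closest results on arbitrary missingness concern \textit{two-way} models. Jochmans and Weidner (2019) relate precision to the connectivity of a graph. Chen, Xi and Yu (2024) show that two-way imputation averages comparisons along paths, with variance given by an effective resistance, whichever cells are missing. I use their electrical interpretation and show where it stops extending to three sets of fixed effects.

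The hard case has antecedents outside econometrics. De Loera and Onn (2006) show that the algebra of three-way tables with three layers can be arbitrarily complicated. The three histories $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$ give the ``two-commodity'' equations that Kyng and Zhang (2017) show can encode any linear system (see also Itai, 1978). My three-period constructions use this known idea. The contribution here is the classification of all families of histories, including the intermediate class, together with the decomposition that characterizes the first class.

Section \ref{sec:def} defines the estimators and clean comparisons. Section \ref{sec:main} gives the decomposition and the classification. Section \ref{sec:app} draws out the consequences for gravity models, including Poisson imputation, and Section \ref{sec:disc} concludes. Proofs are in the Appendix.

\section{Defining clean triple-difference comparisons}\label{sec:def}

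There are $S$ units $s$, $R$ strata $r$, and periods $t\in[T]=\{1,\dots,T\}$. Let $n=S+R$. A \textit{pair} is $e=(s,r)$ and a \textit{cell} is $(e,t)$. Pair $e$ adopts treatment at $G_e\in\{2,\dots,T,\infty\}$, and $D_{et}=1$ if $t\ge G_e$ and $0$ otherwise. A \textit{design} consists of the adoption dates and the set of observed cells. All expectations condition on the design.

\begin{assumption}[Consistency and no anticipation]\label{a:cons}
$Y_{et}=Y_{et}(G_e)$, and $Y_{et}(g)=Y_{et}(\infty)$ for $t<g$.
\end{assumption}

\begin{assumption}[Three-way fixed effects under control]\label{a:fe}
$\E[Y_{srt}(\infty)]=\alpha_{sr}+\gamma_{st}+\delta_{rt}$.
\end{assumption}

Assumption \ref{a:fe} says that the violation of parallel trends between two units is the same in every stratum.\footnote{Conditioning on the whole design matters. Assumption 7 of Strezhnev (2023) conditions on one stratum's adoption date at a time, which does not suffice for his Proposition 2. Take two periods, two strata, no treatment effects and independent fair adoption indicators $D_1,D_2$. Let the untreated changes in the two strata be $0$ and $(2D_1-1)(2D_2-1)$. That assumption holds, but the triple difference for stratum 1 equals 2.} The fixed effects and the treatment effects $\tau_{et}=\E[Y_{et}(G_e)-Y_{et}(\infty)]$ are unrestricted. An effect is \textit{identified} if the means of the observed cells determine it. Variances are computed under the benchmark of uncorrelated errors with variance one. Results on weights and identification do not use this benchmark.

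The TDR estimator $\hat\tau$ is the coefficient on $D$ in the least squares regression of $Y$ on $D$ and the fixed effects, using all observed cells. It has the form $\sum w_{et}Y_{et}$, so that
\[
\E[\hat\tau]=\sum_{D_{et}=1}w_{et}\tau_{et},
\]
with weights that sum to one but may be negative. The imputation estimator $\hat\tau_{ot}$ for an observed treated cell $(o,t)$ is $Y_{ot}$ minus its prediction from the fixed effects fit to the observed untreated cells. If the errors are normal, the variance of $\hat\tau_{ot}$ is the minimax mean squared error for $\tau_{ot}$ over all estimators. The same holds for averages of identified effects (Lemma \ref{lem:flow}).

The \textit{history} $P_e\subseteq[T]$ is the set of periods in which pair $e$ enters the fit. For the TDR these are its observed periods. For imputation they are its observed untreated periods. For $B\subseteq[T]$, let $H_B$ be the bipartite graph on units and strata whose edges are the pairs with $B\subseteq P_e$, and write $H_{ab}$ for $H_{\{a,b\}}$. For a simple path $\pi$ from a unit to a stratum, let $\pi(e)$ equal $+1,-1,\dots,+1$ along the path and zero elsewhere.

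\begin{definition}[Clean comparison]\label{d:clean}
Let $(o,t)$ be an observed treated cell with $o=(s_0,r_0)$. Choose distinct periods $t=a_0,a_1,\dots,a_l$ with $a_l\in P_o$, and for each $j$ a simple path $\pi_j$ from $s_0$ to $r_0$ in $H_{a_{j-1}a_j}$. The resulting clean comparison is
\[
Y_{ot}-Y_{oa_l}-\sum_{j=1}^l\sum_e\pi_j(e)\big(Y_{ea_{j-1}}-Y_{ea_j}\big).
\]
\end{definition}

One path of three pairs gives the familiar 2x2x2 with seven controls. The definition also allows a comparison to be chained through more pairs and more periods. The fixed effects telescope, so every clean comparison is unbiased for $\tau_{ot}$. In each period its weights are a sum of at most two vectors, each with at most $n$ nonzero entries equal to $\pm1$. Its weights are therefore at most 2 in absolute value, and its variance is at most $4nT$.

\section{Decomposing and classifying the estimators}\label{sec:main}

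A \textit{family} $\cP$ is a collection of subsets of $[T]$, the permitted histories. The empty set and the singletons carry no information about trends, so I include them in every family. I also assume that $\cP$ has at least one larger member. A \textit{$\cP$-design} for either estimator is a design in which all of that estimator's histories belong to $\cP$.

\begin{definition}[The three classes]\label{d:class}
$\cP$ is tree-like if there is a tree with vertex set $[T]$ in which every nonempty member of $\cP$ is connected. It has a crossing if, for some $P,Q,Q'\in\cP$, the sets $P\cap Q$ and $P\cap Q'$ intersect and neither contains the other. A family is in Class I if it is tree-like with no crossing, in Class II if it is tree-like with a crossing, and in Class III if it is not tree-like.
\end{definition}

Tree-like families are known as hypertrees, and Class I corresponds to the $\gamma$-acyclic hypergraphs of Fagin (1983). For imputation with $T\ge3$, the common data structures are classified as follows.

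\begin{center}
\begin{tabular}{llll}
Missing cells & Histories & Tree & Class\\ \hline
None, or attrition only & $\{1,\dots,k\}$ & path & I\\
Late entry, no gaps & intervals & path & II\\
Any cells after period 1 & sets containing 1 & star & II\\
Late entry and gaps & all sets & none & III
\end{tabular}
\end{center}

The first result describes identification in the tree-like classes and decomposes both estimators in Class I. Write $Y_e$ and $D_e$ for the time series of pair $e$.

\begin{theorem}[Decomposition]\label{thm:decomp}
Consider a $\cP$-design under Assumptions \ref{a:cons} and \ref{a:fe}.
\begin{enumerate}
\item[(a)] If $\cP$ is tree-like, $\tau_{ot}$ is identified if and only if it has a clean comparison. This holds exactly when $P_o\neq\emptyset$ and $s_0$ is connected to $r_0$ in $H_{ab}$ for every edge $ab$ of the tree path from $t$ to $P_o$.
\item[(b)] If $\cP$ is in Class I, the imputation estimator of every identified effect is a convex combination of clean comparisons, with coefficients that depend only on the design. No cell has weight above 1 in absolute value.
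\item[(c)] If $\cP$ is in Class I, the TDR estimator, when defined, is a convex combination of ratios
\[
\frac{\sum_e z(e)\ip{h}{Y_e}}{\sum_e z(e)\ip{h}{D_e}}.
\]
Here $z$ alternates between $+1$ and $-1$ around a cycle of pairs, $h$ is an integer contrast among periods observed for all of those pairs, and the denominator is a positive integer. No cell has weight above $T-1$ in absolute value.
\end{enumerate}
\end{theorem}

The proof constructs the coefficients. Those in (b) are especially simple in a balanced panel. To state them, regard each edge of a graph as a unit resistor.

\begin{proposition}[Balanced panels and attrition]\label{p:bal}
Suppose each pair is either absent or observed without interruption from period 1 until it leaves. Let $H_k$ be the graph of pairs observed and untreated at $k$, and let $(o,t)$ be observed with $G_o=g\le t$. Then $\tau_{ot}$ is identified if and only if $s_0$ and $r_0$ are connected in $H_t$.

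In that case $\hat\tau_{ot}$ is the expectation, with the data held fixed, of the following random clean comparison. Start at $t$ and jump repeatedly to a uniformly chosen earlier period, stopping at the first period before $g$. For a jump out of period $k$, use the path from $s_0$ to $r_0$ in a uniform spanning tree of their component of $H_k$. If $\rho_k$ is the effective resistance between $s_0$ and $r_0$ in $H_k$, then
\[
\operatorname{Var}(\hat\tau_{ot})=\frac{g}{g-1}+\frac{t}{t-1}\rho_t+\sum_{k=g}^{t-1}\frac{\rho_k}{k(k-1)},
\]
which lies between $1+\rho_t$ and $2(1+\rho_t)$.
\end{proposition}

Longer comparisons are needed even here. If $H_t$ is a single path of five pairs from $s_0$ to $r_0$, the effect is identified although no clean 2x2x2 contains it.

The main result shows that the conditions in parts (a) and (b) of Theorem \ref{thm:decomp} are sharp and measures what is lost without them. Take the following worst cases over $\cP$-designs with at most $n$ units and strata in total, and over the coefficients and effects that are identified in them:
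\begin{itemize}
\item $N(n)$ is the largest magnitude of a negative TDR weight on a treatment effect.
\item $W(n)$ is the largest absolute weight that an imputation estimator $\hat\tau_{ot}$ puts on a control cell.
\item $V(n)$ is the largest variance of an imputation estimator $\hat\tau_{ot}$.
\end{itemize}

\begin{theorem}[Trichotomy]\label{thm:main}
For every $T$ and every family $\cP$, the following hold as $n\to\infty$, with constants depending only on $\cP$.
\begin{center}
\begin{tabular}{l|ccc}
 & $N(n)$ & $W(n)$ & $V(n)$\\ \hline
Class I & at most $T-1$ & $1$ & $\Theta(n)$\\
Class II & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$ & $\Theta(n)$\\
Class III & $\exp(\Theta(n))$ & $\exp(\Theta(n))$ & $\exp(\Theta(n))$
\end{tabular}
\end{center}
Imputation is a convex combination of clean comparisons in every $\cP$-design if and only if $\cP$ is in Class I. Every identified effect in every $\cP$-design has a clean comparison if and only if $\cP$ is in Class I or II.
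\end{theorem}

The quantity $W(n)$ measures sensitivity to Assumption \ref{a:fe}. A violation of size $\eta$ in one control cell can bias the estimate by $\eta W(n)$, but it moves no clean comparison by more than $2\eta$. Replicating the design does not remove this sensitivity. If every unit and stratum is replaced by the same number of copies, then by symmetry the total weight on the copies of a cell is unchanged, both in the TDR and in the average imputed effect for the copies of $(o,t)$. Thus $n$ can be read as a number of types.

The two failures have different sources. In Class II, least squares reduces variance by subtracting placebo contrasts whose noise is correlated with that of a clean comparison. Many of these placebos can pass through the same pair. In Class III, restrictions on different time differences can be combined to double a quantity, and the doubling can be repeated. This requires gaps. A \textit{gap} is a maximal nonempty run of periods that is absent from a history and lies between two of its elements.

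\begin{proposition}[The cost of gaps]\label{p:gap}
If the histories of a design have $k$ gaps in total, the sum of squared weights of $\hat\tau$ or of $\hat\tau_{ot}$, when defined, is at most $4nT(8T)^{\min(k,nT)}$.
\end{proposition}

Proposition \ref{p:ex} below shows that exponential growth in $k$ does occur. The boundary of Class III also marks a change in the identification problem itself. Theorem \ref{thm:decomp}(a) reduces it to finding connected components, whereas in Class III it contains every integer linear system.

\begin{proposition}[Identification in Class III]\label{p:univ}
Fix $\cP$ in Class III. Given an integer matrix $M$ and an integer vector $\beta$, one can construct in polynomial time a $\cP$-design with a treated cell whose effect is identified if and only if $\beta$ is in the row space of $M$.
\end{proposition}

\section{Application: Gravity Models with Missing Trade Flows}\label{sec:app}

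In a gravity model the units are exporters and the strata are importers. Without missing flows, the GATT/WTO design is well behaved. Suppose a dyad is treated once both countries are members, and that $\nu\ge2$ countries are non-members in year $t$. Spreading a unit flow evenly over the paths through two distinct non-members gives $\rho_t\le 2/\nu+1/(\nu(\nu-1))$. By Proposition \ref{p:bal}, the effect in year $t$ is identified for every treated dyad with a pre-treatment period, with variance at most $2+6/\nu$.

The data of Goldstein, Rivers and Tomz (2007), which Strezhnev reanalyzes, contain new states and omit zero flows. These two mechanisms together permit the histories of Class III. The next result shows that very few missing cells can then be decisive, even for the usual summary estimand.

\begin{proposition}[A few missing cells]\label{p:ex}
For every $m\ge1$ and $S\ge26m$, there is a balanced staggered design with $S$ units, $2m+1$ strata and three periods, and a set of $4m$ control cells, with the following properties. All treatment effects are identified with or without those cells. Under normal errors, the minimax mean squared error for the average effect over all treated cells is at most $12$ with them and at least $4^{m-2}$ without them.
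\end{proposition}

The example in the introduction takes $m=25$. A rank check on the fixed effects does not detect the problem, because everything remains identified. A check for clean comparisons does. For a treated dyad, join periods $a$ and $b$ when its exporter and importer are connected in $H_{ab}$. The cell $(o,t)$ has a clean comparison exactly when $t$ is connected to $P_o$ in this graph of periods. By the Gauss--Markov theorem, every cell that passes has imputation variance at most $4nT$, in any design. Exponential variance is therefore confined to cells that pass the rank check and fail this one.

Trade researchers often estimate the fixed effects by Poisson pseudo-maximum likelihood (PPML), following Santos Silva and Tenreyro (2006), and heterogeneity-robust versions are now in use (Nagengast and Yotov, 2025). PPML gives little weight to small flows, which can therefore act like missing cells. As a result, balance does not bound its sensitivity.

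\begin{proposition}[Poisson imputation]\label{p:ppml}
For every $m\ge1$ there is a balanced three-period staggered design with $n=9m+5$, and positive outcomes that fit the multiplicative three-way model exactly, at which the elasticity of a PPML-imputed counterfactual with respect to one control outcome exceeds $2^{m-1}$ in absolute value. For log-linear imputation in the same design, every such elasticity is at most $1$ in absolute value.
\end{proposition}

These are worst-case constructions. Their graphs of controls are sparse, and the last uses flows of very different sizes. I have not reanalyzed the GATT/WTO data, and the results do not show that any published estimate is unstable. They show that its stability has to be checked in the design at hand.

\section{Discussion}

Fitting the fixed effects to the controls removes contamination by heterogeneous treatment effects. Whether it also produces an average of clean triple differences depends on the observation histories. It does so in balanced panels and throughout Class I, and it can fail in every other family. The same classification governs the negative weights of the regression that imputation replaces.

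The instability extends to richer specifications. Suppose a balanced two-period panel has individual effects and \textit{three} sets of group-by-time effects. Its first differences follow an additive model with three factors. Take the control cells and the target cell of a Class III design as the individuals, grouped by $(s,r)$, $(s,t)$ and $(r,t)$. Imputation in this panel has the same exponential weights, with no missing data at all.

Two questions remain. The classification fixes $T$ and concerns the worst case, so it does not say how often large weights arise under realistic models of missing trade. It also does not address inference under two-way clustering, for which the explicit weights of Proposition \ref{p:bal} may be a useful starting point.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. \textit{Journal of the American Statistical Association}, 52.

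Borusyak, K., Jaravel, X., and Spiess, J. (2024). Revisiting event-study designs: Robust and efficient estimation. \textit{Review of Economic Studies}, 91.

Chen, Y., Xi, X., and Yu, C. L. (2024). Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980.

de Chaisemartin, C., and D'Haultf\oe uille, X. (2020). Two-way fixed effects estimators with heterogeneous treatment effects. \textit{American Economic Review}, 110.

De Loera, J. A., and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \textit{Journal of Symbolic Computation}, 41.

Duchet, P. (1978). Propri\'et\'e de Helly et probl\`emes de repr\'esentation. In \textit{Probl\`emes combinatoires et th\'eorie des graphes}. CNRS.

Fagin, R. (1983). Degrees of acyclicity for hypergraphs and relational database schemes. \textit{Journal of the ACM}, 30.

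Flament, C. (1978). Hypergraphes arbor\'es. \textit{Discrete Mathematics}, 21.

Goldstein, J., Rivers, D., and Tomz, M. (2007). Institutions in international relations: Understanding the effects of the GATT and the WTO on world trade. \textit{International Organization}, 61.

Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. \textit{Journal of Econometrics}, 225.

Hsieh, M. H. (2026). Stacked triple differences. arXiv:2604.22982.

Itai, A. (1978). Two-commodity flow. \textit{Journal of the ACM}, 25.

Jochmans, K., and Weidner, M. (2019). Fixed-effect regressions on network data. \textit{Econometrica}, 87.

Kyng, R., and Zhang, P. (2017). Hardness results for structured linear systems. arXiv:1705.02944.

Liu, L., Wang, Y., and Xu, Y. (2024). A practical guide to counterfactual estimators for causal inference with time-series cross-sectional data. \textit{American Journal of Political Science}, 68.

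Lyons, R., and Peres, Y. (2016). \textit{Probability on Trees and Networks}. Cambridge University Press.

Nagengast, A. J., and Yotov, Y. V. (2025). Staggered difference-in-differences in gravity settings: Revisiting the effects of trade agreements. \textit{American Economic Journal: Applied Economics}, 17.

Olden, A., and M\o en, J. (2022). The triple difference estimator. \textit{Econometrics Journal}, 25.

Ortiz-Villavicencio, M., and Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

Santos Silva, J. M. C., and Tenreyro, S. (2006). The log of gravity. \textit{Review of Economics and Statistics}, 88.

Slater, P. J. (1978). A characterization of SOFT hypergraphs. \textit{Canadian Mathematical Bulletin}, 21.

Strezhnev, A. (2023). Decomposing triple-differences regression under staggered adoption. arXiv:2307.02735.

Zhang, J., Qin, T., and Xu, Y. (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.
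\par\endgroup

\appendix
\section{Proofs}

\subsection{Writing the estimators as flows}

For $B\subseteq[T]$, let $\one_B\in\mathbb R^T$ be its indicator, and write $\one_t=\one_{\{t\}}$ and $u_B=\one_B/|B|$. Let $C_B$ be the space of vectors supported on $B$ that sum to zero.

A \textit{network} is a directed multigraph in which each edge $e$ has a label $P_e\subseteq[T]$. A \textit{flow of value $c$ from $v$ to $v'$} assigns a vector $f_e\in C_{P_e}$ to each edge so that the net outflow is $c$ at $v$, $-c$ at $v'$ and zero elsewhere. A \textit{circulation} has zero net outflow everywhere. ``Shortest'' refers to the norm $\|f\|^2=\sum_e\|f_e\|^2$. A design is a network whose edges are the pairs, directed from unit to stratum.

A \textit{potential} $x$ assigns a vector in $\mathbb R^T$ to each vertex. It \textit{satisfies} $e$ if $x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}$ is constant on $P_e$. Every flow of value $c$ obeys
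\begin{equation}\label{eq:parts}
\sum_e\ip{f_e}{x_{\mathrm{tail}(e)}-x_{\mathrm{head}(e)}}=\ip{c}{x_v-x_{v'}},
\end{equation}
and satisfied edges contribute zero. The range of a linear map is the orthogonal complement of the kernel of its adjoint. Hence a flow of value $c$ exists if and only if the right side of \eqref{eq:parts} vanishes for every $x$ that satisfies all edges.

\begin{lemma}\label{lem:flow}
(a) $\hat\tau$ is defined if and only if some circulation has $\ip wD=1$. Its weights are the shortest such circulation.

(b) $\tau_{ot}$ is identified if and only if $P_o\ne\emptyset$ and there is a flow of value $\one_t-u_{P_o}$ from $s_0$ to $r_0$. If $f$ is the shortest such flow, then
\[
\hat\tau_{ot}=Y_{ot}-\ip{u_{P_o}}{Y_o}-\sum_e\ip{f_e}{Y_e},\qquad
\operatorname{Var}(\hat\tau_{ot})=1+\frac1{|P_o|}+\|f\|^2.
\]
This equals the TDR estimator on the control cells together with $(o,t)$.

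(c) Under normal errors, the minimax mean squared error for a linear combination of identified effects is the variance of its imputation estimator.
\end{lemma}

\begin{proof}
(a) An array is orthogonal to the pair dummies exactly when $w_e\in C_{P_e}$ for all $e$. It is orthogonal to the other dummies exactly when its net outflows vanish. By Frisch--Waugh--Lovell the weights are $\tilde D/\|\tilde D\|^2$, where $\tilde D$ is the projection of $D$ on the circulations. This is the shortest circulation with $\ip wD=1$.

(b) Treatment effects are unrestricted. So $\tau_{ot}$ is identified exactly when some weights $w$ on the control cells give $\E[Y_{ot}(\infty)]=\sum_e\ip{w_e}{\E Y_e}$ for all values of the fixed effects. Least squares uses the shortest such $w$. Matching the coefficients of $\alpha$ forces $P_o\ne\emptyset$, $w_o=u_{P_o}+f_o$ and $w_e=f_e$ for $e\ne o$, where $f_e\in C_{P_e}$. Matching those of $\gamma$ and $\delta$ says that $f$ is the stated flow. The formulas follow because $u_{P_o}\perp C_{P_o}$. On the sample enlarged by $(o,t)$, the circulations with entry 1 at that cell are exactly those equal to some such $-w$ elsewhere. This gives the last claim.

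(c) Imputation is least squares in the model with the fixed effects and one dummy per treated cell. The estimator is thus an unbiased statistic $\ip wY$ with $w$ in the space of possible means, and it has constant risk $\|w\|^2$. In the submodel $\E Y=\theta w$, $\theta\in\mathbb R$, it is sufficient. The problem there is to estimate an unrestricted normal mean, whose minimax risk is the variance $\|w\|^2$.
\end{proof}

I also use two facts about real-valued flows in a graph (Lyons and Peres, 2016, Chapters 2 and 4). By Thomson's principle, the shortest unit flow between two connected vertices is the unit current $i$, and $\|i\|^2$ is their effective resistance. By Kirchhoff's theorem, $i(e)=\E[\pi(e)]$, where $\pi$ is the signed path between them in a uniform spanning tree of their component. In particular $|i(e)|\le1$.

\subsection{Proof of Theorem \ref{thm:decomp}}

\textit{Part (a).} The vectors $\one_a-\one_b$, for edges $ab$ of the tree, are linearly independent. Since $P_e$ is connected, those with $a,b\in P_e$ form a basis of $C_{P_e}$. A flow is therefore a collection of separate real flows, one in $H_{ab}$ for each tree edge $ab$.

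Let $a^*$ be the element of $P_o$ nearest to $t$ in the tree. The pair $o$ can itself carry $\one_{a^*}-u_{P_o}$, so identification is equivalent to the existence of a flow of value $\one_t-\one_{a^*}$. This vector is the sum of the differences along the tree path from $t$ to $a^*$. The flow therefore exists exactly when $s_0$ and $r_0$ are connected in each corresponding $H_{ab}$. One path in each of these graphs gives a clean comparison. Conversely, a clean comparison identifies the effect.

\medskip
For the remaining parts, let $\cB$ consist of the nonempty intersections of one or more members of $\cP$. The \textit{children} of $B\in\cB$ are its maximal proper subsets in $\cB$. Let $F$ be the graph on $\cB$ that joins each set to its children. For $|B|\ge2$, let $U_B$ consist of the vectors in $C_B$ that are constant on each child. The forest property in the next lemma is a version of Fagin's (1983) characterization of $\gamma$-acyclicity.

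\begin{lemma}\label{lem:forest}
Let $\cP$ be in Class I. Any two members of $\cB$ that lie inside a common member are nested or disjoint. The graph $F$ is a forest. The sum of all the $U_B$ is direct, and each $C_P$, $P\in\cB$, is the orthogonal sum of the $U_B$ with $B\subseteq P$.
\end{lemma}

\begin{proof}
For $P\in\cP$, the sets $P\cap Q$ with $Q\in\cP$ are pairwise nested or disjoint. They are thus closed under intersection, so they include every member of $\cB$ inside $P$. This proves the first claim. Since $\cB$ contains the singletons, the $k_B$ children of a non-singleton $B$ partition it. Hence $\dim U_B=k_B-1$, and $C_B$ is the orthogonal sum of $U_B$ and the spaces $C_{B'}$ of its children. Induction gives the orthogonal decomposition.

Keep only the tree edges that lie inside some member of $\cP$. They form a forest on $[T]$ with, say, $\kappa$ components and $T-\kappa$ edges. All members of $\cB$ are subtrees, so exactly $k_B-1$ kept edges join different children of $B$. Each kept edge does this for exactly one $B$, the smallest member of $\cB$ containing it. Therefore $\sum_B(k_B-1)=T-\kappa$. The $U_B$ together span the differences along the kept edges, a space of dimension $T-\kappa$. Their sum is therefore direct.

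There are $|\cB|-T$ non-singletons, so $F$ has $\sum_Bk_B=|\cB|-\kappa$ edges. Every set is connected in $F$ to the singletons it contains, so $F$ has at most $\kappa$ components. A graph with these two properties is a forest.
\end{proof}

By the lemma, every flow splits as $f=\sum_Bf^B$, where $f^B$ takes values in $U_B$ and is supported on $H_B$. Directness implies that the conservation constraints apply to each $f^B$ separately. Orthogonality within each history gives $\|f\|^2=\sum_B\|f^B\|^2$. Least squares thus separates into one problem per $B$. For nested histories this is related to Anderson's (1957) factorization for monotone missing data.

\medskip
\textit{Part (b): the shortest flow.} Suppose $\tau_{ot}$ is identified. Then $\one_t-u_{P_o}$ is spanned by the differences along the kept edges. So $t$ and $P_o$ lie in one component of the forest of kept edges, and $F$ contains a path from $\{t\}$ to $P_o$. Delete from this path each interior set that contains both of its neighbors. Call the remaining sets $A_0=\{t\},A_1,\dots,A_\ell=P_o$. Step $j$, from $A_{j-1}$ to $A_j$, is of one of three kinds:
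\begin{itemize}
\item \textit{up}: $A_{j-1}$ is a child of $B_j:=A_j$;
\item \textit{down}: $A_j$ is a child of $B_j:=A_{j-1}$;
\item \textit{across}: $A_{j-1}$ and $A_j$ are disjoint children of a deleted set $B_j$.
\end{itemize}
No up step is immediately followed by a down step, so the $B_j$ are distinct. The vectors $c_j=u_{A_{j-1}}-u_{A_j}$ are nonzero, lie in $U_{B_j}$, and sum to $\one_t-u_{P_o}$. It follows that $s_0$ and $r_0$ are connected in every $H_{B_j}$. With $i_j$ the unit current in that graph, the shortest flow is
\begin{equation}\label{eq:opt}
f_e=\sum_{j=1}^{\ell}i_j(e)\,c_j.
\end{equation}

\textit{Part (b): the convex combination.} Define random periods $b_0=t,b_1,\dots,b_\ell$ as follows. On an up step, keep the current period with probability $|A_{j-1}|/|A_j|$, and otherwise draw uniformly from $A_j\setminus A_{j-1}$. On a down step, keep it if it lies in $A_j$, and otherwise draw uniformly from $A_j$. On an across step, draw uniformly from $A_j$. By induction $b_j$ is uniform on $A_j$, so $\E[\one_{b_{j-1}}-\one_{b_j}]=c_j$. Both $b_{j-1}$ and $b_j$ lie in $B_j$.

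No period is revisited once it has been left. Suppose $a$ is left at step $j$ and re-entered at step $j'>j$. The sets containing $a$ form a connected subgraph of the forest $F$, so all of $A_{j-1},\dots,A_{j'}$ contain $a$. None of these steps is then an across step. Step $j$ leaves $a$ although $a\in A_j$, so it is an up step. Step $j'$ enters $a$ although $a\in A_{j'-1}$, so it is a down step. Some up step is then immediately followed by a down step, a contradiction.

Independently of the periods, draw $\pi_j$ from a uniform spanning tree of the component of $s_0$ in $H_{B_j}$. Discard the steps at which the period does not change. What remains is a clean comparison. By Kirchhoff's theorem, \eqref{eq:opt} and the uniformity of $b_\ell$ on $P_o$, its expectation is $\hat\tau_{ot}$.

\medskip
\textit{Part (b): the bound.} Fix a pair $e$ and $a\in P_e$. The sets inside $P_e$ form a connected subgraph of $F$ in which no set has two parents. So the steps with $B_j\subseteq P_e$ are consecutive, say $j_0<j\le j_1$. Among them, no down or across step is immediately followed by an up or across step. If there are no such steps, then $f_e=0$ and the bound is immediate.

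Otherwise, the sets among $A_{j_0},\dots,A_{j_1}$ that contain $a$ are consecutive, and the steps between them are all up or all down. The nonnegative sequence $y_j=u_{A_j}(a)$, $j_0\le j\le j_1$, is therefore unimodal. Its maximum is at most $1/2$ unless some $A_j$ equals $\{a\}$, which can happen only at an end of the sequence. In both cases its total variation is at most 1. By \eqref{eq:opt}, $|f_e(a)|\le\sum_j|y_{j-1}-y_j|\le1$.

For $e=o$ we have $j_1=\ell$ and $|P_o|\ge2$, and the weight contains the extra term $u_{P_o}(a)=y_\ell$. Append a zero to the sequence and apply the same argument.

\medskip
\textit{Part (c).} If $B$ has children $B^1,\dots,B^k$, the vectors
\[
|B^1\cup\dots\cup B^{j-1}|\,\one_{B^j}-|B^j|\,\one_{B^1\cup\dots\cup B^{j-1}},\qquad 2\le j\le k,
\]
form an orthogonal basis of $U_B$. Their entries are integers of absolute value at most $T-1$. Write $g\otimes h$ for the array $(g(e)h)_e$. By Lemma \ref{lem:forest}, the space of circulations is the orthogonal sum, over all $B$ and all basis vectors $h$ of $U_B$, of the spaces $\{g\otimes h: g\text{ a real circulation in }H_B\}$.

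Write $\tilde D=\sum_hg_h\otimes h$ accordingly. Each $g_h$ is a nonnegative combination of signed simple cycles $z$ that agree with $g_h$ in sign on every edge they use. For each such cycle,
\[
\ip{z\otimes h}{D}=\ip{z\otimes h}{\tilde D}=\|h\|^2\ip{z}{g_h}>0,
\]
and the left side is an integer. The weights $\tilde D/\ip{\tilde D}{D}$ are thus a convex combination of the arrays $(z\otimes h)/\ip{z\otimes h}{D}$, whose entries are at most $T-1$ in absolute value. \qed

\subsection{Proof of Proposition \ref{p:bal}}

Take the Class I family consisting of the sets $[k]$, the singletons and the empty set. The graphs $H_k$ decrease in $k$, so Theorem \ref{thm:decomp}(a) gives the identification criterion. The path in $F$ is $\{t\},[t],[t-1],\dots,[g-1]$. It yields one across step followed by down steps, and the random periods above are the stated jumps.

Let $h_k=\one_k-u_{[k-1]}$, and now let $i_k$ be the unit current in $H_k$. Since $u_{[k]}-u_{[k-1]}=h_k/k$, equation \eqref{eq:opt} becomes
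\[
f_e=i_t(e)h_t+\sum_{k=g}^{t-1}\frac{i_k(e)}{k}h_k.
\]
The $h_k$ are orthogonal and $\|h_k\|^2=k/(k-1)$, so Lemma \ref{lem:flow}(b) gives the variance. Thomson's principle gives $\rho_k\le\rho_t$, so the variance is at most $\frac{g}{g-1}(1+\rho_t)$. \qed

\subsection{Proof of Proposition \ref{p:gap}}

Start with the TDR. By Lemma \ref{lem:flow}(a), it suffices to span the circulations by integer arrays whose squared norms obey the bound. One of them then has a nonzero integer inner product with $D$, and dividing by that integer does not increase its norm.

The differences $\one_b-\one_a$ between successive elements of $P_e$ form a basis of $C_{P_e}$. A circulation thus consists of one coefficient per gap, collected in $\lambda\in\mathbb R^k$, and one coefficient per edge of each $H_{j,j+1}$. Expand each gap's difference as $\sum_{a\le j<b}(\one_{j+1}-\one_j)$. Then $\lambda$ extends to a circulation exactly when, for each $j$, the gaps that span $j,j+1$ produce zero net outflow from every component of $H_{j,j+1}$. This is a system $M\lambda=0$ with at most $nT$ rows. Each column has at most $2T$ nonzero entries, all equal to $\pm1$.

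The kernel of $M$ is spanned by its nonzero vectors of minimal support. Such a vector has $d+1$ nonzero entries for some $d\le\min(k-1,nT)$. By Cramer's rule it can be scaled so that these entries are $d\times d$ minors of $M$, up to sign. Hadamard's inequality then gives
\[
\Lambda:=\|\lambda\|_1\le(d+1)(2T)^{d/2}\le(8T)^{d/2}.
\]
Extend $\lambda$ along a spanning forest of each $H_{j,j+1}$. This adds at most $(n-1)(T-1)$ integer coefficients, each at most $\Lambda$ in absolute value. The squares of all coefficients sum to at most $nT\Lambda^2$, so the resulting array has squared norm at most $4nT\Lambda^2$. The circulations with $\lambda=0$ are spanned by the arrays $z\otimes(\one_{j+1}-\one_j)$ for simple cycles $z$, which have squared norm at most $2n$.

For imputation, apply this argument to the control cells together with $(o,t)$. That adds at most one gap, so $d\le\min(k,nT)$. \qed

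\subsection{Proof of Theorem \ref{thm:main}}

\textit{Upper bounds.} Theorem \ref{thm:decomp} bounds $N$ and $W$ in Class I. If $\cP$ is tree-like, every identified effect has a clean comparison. By Gauss--Markov, $W(n)^2\le V(n)\le4nT$. Also, the circulations are spanned by the integer arrays $z\otimes(\one_a-\one_b)$, where $ab$ is a tree edge and $z$ is a simple cycle in $H_{ab}$. As in the preceding proof, $N(n)^2\le2n$. Proposition \ref{p:gap} gives the upper bounds in Class III.

\medskip
\textit{Lower bounds for all families.} Take $a<b$ in some $P\in\cP$. Join $s_0$ to $r_0$ by one path of at least $n-2$ pairs with history $P$. Let $o$ be observed at $a$ and $b$ and adopt at $b$, and let no other pair be observed. The unique flow of value $\one_b-\one_a$ shows that $W(n)\ge1$ and $V(n)\ge2(n-2)$.

\medskip
The other lower bounds come from networks, which the next lemma converts into designs.

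\begin{lemma}\label{lem:real}
Consider a network with $\nu$ vertices and edges in total, distinct vertices $v,v'$, and a marked edge $e_0$. Suppose that all its labels and a further set $K$ have the form $P\cap Q$ with $P,Q\in\cP$.

(a) Let $a,b\in K$ be distinct. There is a $\cP$-design with $n=\nu+1$ and an effect that is identified if and only if the network has a flow of value $\one_b-\one_a$ from $v$ to $v'$. If $f$ is the shortest such flow, the imputation estimator has a weight of magnitude $\|f_{e_0}\|_\infty$.

(b) Add an edge $*$ from $v'$ to $v$ with label $K$, and let $J\subseteq[T]$. Suppose $f$ minimizes $\sum_{e\ne*}\|f_e\|^2+T\|f_*\|^2$ among circulations with $\ip{f_*}{\one_J}=1$. There is a $\cP$-design with $n\le\nu+2T$ in which the TDR gives some treated cell a weight of at most $-\|f_{e_0}\|_\infty/T$.
\end{lemma}

\begin{proof}
Make each vertex a unit and each original edge a stratum. Join the stratum of an edge labeled $P\cap Q$ to its two endpoints by never-treated pairs with histories $P$ and $Q$. Pairs not mentioned are unobserved. Conservation at this stratum forces its pairs to carry opposite vectors in $C_P\cap C_Q=C_{P\cap Q}$. Flows therefore correspond one to one, and squared norms double.

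For (a), reverse signs if necessary so that $a<b$. Set $s_0=v$. Join a new stratum $r_0$ to $v'$ by a pair whose history contains $K$. Let $o=(s_0,r_0)$ be observed at $a$ and $b$ and adopt at $b$. Apply Lemma \ref{lem:flow}(b).

For (b), write $K=P\cap Q$ and represent $*$ by a path of $2T$ pairs with histories alternately $P$ and $Q$. They carry $f_*,-f_*,f_*,\dots$ in turn. For each $t\in J$, let pair $2t-1$ adopt at $t$ and pair $2t$ adopt at $t+1$, reading the dates $1$ and $T+1$ as ``never.'' The remaining pairs are never treated. Since $f_*$ sums to zero, the inner product of a circulation with $D$ is $\ip{f_*}{\one_J}$. By Lemma \ref{lem:flow}(a), the TDR weights are given by $f$.

Now let both pairs in the stratum of $e_0$ adopt in period 2. This adds a sum of stratum-time dummies to $D$, so the weights do not change. The vector $f_{e_0}$ sums to zero, so it has an entry of magnitude at least $\|f_{e_0}\|_\infty/T$ in some period $t\ge2$. The two treated cells of this stratum in that period have opposite weights, and one of them is negative.
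\end{proof}

\textit{Lower bounds in Class II.} Take a crossing, and put $K=P\cap Q$, $L=P\cap Q'$ and $J=K\cap L$. Define
\[
p=u_J-u_{K\setminus J},\qquad q=u_J-u_{L\setminus J},\qquad \theta=\ip pq/\|q\|^2.
\]
The vectors $p$ and $q$ are linearly independent, and $\theta>0$ because $\ip pq=1/|J|$. Let $\Pi$ be the orthogonal projection on their span $E\subseteq C_P$. If $y\in C_K$, then $y-\ip y{\one_J}p$ is supported on $K$ and sums to zero on both $J$ and $K\setminus J$. It is therefore orthogonal to $E$, and $\Pi y=\ip y{\one_J}p$. Likewise $\Pi y=\ip y{\one_J}q$ for $y\in C_L$. Thus $\Pi$ maps each of $C_P$, $C_K$ and $C_L$ into itself.

Build a network from $m$ disjoint directed paths, or strands, each with $m$ edges labeled $P$. Join the end of each strand to the start of the next by an edge labeled $K$. Let $v$ be the start of the first strand and $v'$ the end of the last. Add two hubs. Using label $L$, join the first hub to the start of every strand, join the end of every strand to the second hub, and join the second hub to the first by the marked edge $e_0$. The network has $O(m^2)$ vertices and edges.

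Consider the flows of value $p$ that take values in $E$. Edges labeled $K$ carry multiples of $p$, and edges labeled $L$ carry multiples of $q$. The $p$-coordinate is therefore a unit flow along the strands in sequence. The $q$-coordinate is a circulation through the hubs, equal to some $z_i$ on strand $i$. The squared norm is
\[
m\sum_{i=1}^m\|p+z_iq\|^2+(m-1)\|p\|^2+\|q\|^2\Big(2\sum_iz_i^2+\big(\sum_iz_i\big)^2\Big).
\]
This function is strictly convex, and its gradient vanishes at $z_i=-\theta m/(2m+2)$. At the minimum, $e_0$ carries
\begin{equation}\label{eq:hub}
-\frac{\theta m^2}{2m+2}\,q.
\end{equation}

Apply Lemma \ref{lem:real}(a) with $a\in K\setminus J$ and $b\in J$, and Lemma \ref{lem:real}(b) with this $J$. Both problems are feasible along the strands. In either one, let $f$ be the minimizer. Then $\Pi f$ is a flow of value $p$ on the original network, and $\Pi f_*=p$ in case (b). Replacing $\Pi f$ on that network by any other $E$-valued flow of value $p$ preserves the constraints and leaves the orthogonal part $f-\Pi f$ unchanged. So $\Pi f_{e_0}$ equals \eqref{eq:hub}, and $\|f_{e_0}\|_\infty\ge\theta\|q\|m/(4\sqrt T)$. Since $n=O(m^2)$, both $N(n)$ and $W(n)$ are $\Omega(\sqrt n)$.

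\medskip
\textit{Lower bounds in Class III: three periods.} Represent a vector $x\in\mathbb R^3$, up to an additive constant, by the point $(x(2)-x(1),\,x(3)-x(2))$. An edge labeled $\{1,2\}$, $\{2,3\}$ or $\{1,3\}$ is satisfied when its endpoints agree in the first coordinate, the second coordinate or the sum of the coordinates, respectively.

The \textit{doubling network} has vertices $O$, $X_0,\dots,X_m$, and $X_j',X_j''$ for $0\le j<m$. Every $X_j$ is joined to $O$ with label $\{2,3\}$. The marked edge $e_0$ runs from $X_0$ to $O$ with label $\{1,2\}$. For each $j<m$ there are five more edges:
\begin{center}
\begin{tabular}{l|ccccc}
Edge & $X_j'O$ & $X_j'X_j$ & $X_j''X_j$ & $X_j''X_j'$ & $X_j''X_{j+1}$\\ \hline
Label & $\{1,2\}$ & $\{1,3\}$ & $\{1,2\}$ & $\{2,3\}$ & $\{1,3\}$
\end{tabular}
\end{center}
With $O$ at the origin, the potentials that satisfy all edges other than $e_0$ are exactly
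\begin{equation}\label{eq:double}
X_j=(2^j\xi,0),\qquad X_j'=(0,2^j\xi),\qquad X_j''=(2^j\xi,2^j\xi),\qquad \xi\in\mathbb R.
\end{equation}
Satisfying $e_0$ as well forces $\xi=0$, so a flow of value $\one_2-\one_1$ from $X_m$ to $O$ exists. Taking $\xi=1$ in \eqref{eq:parts} shows that every such flow has
\begin{equation}\label{eq:seed}
f_{e_0}=2^m(\one_2-\one_1).
\end{equation}

\textit{Lower bounds in Class III: every family.} I use the theorem of Duchet (1978), Flament (1978) and Slater (1978). A family of nonempty subsets of a finite set is tree-like if and only if (i) every pairwise intersecting subfamily has a common element, and (ii) its intersection graph has no chordless cycle of length four or more.

If (i) fails, take a minimal violating subfamily $P_1,\dots,P_k$, so that $k\ge3$, and put $L_1=P_3\cap\dots\cap P_k$. If (ii) fails, take a chordless cycle $P_1,\dots,P_k$ with $k\ge4$, and put $L_1=P_3\cup\dots\cup P_k$. In both cases put $L_2=P_2$ and $L_3=P_1$. The sets $L_1,L_2,L_3$ intersect pairwise and have no common element.

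An edge labeled $L_1$ can be simulated by $k-2$ edges labeled $P_3,\dots,P_k$. In the first case, place them in series. They then transmit exactly the vectors in $\bigcap_{i\ge3}C_{P_i}=C_{L_1}$. In the second case, place them in parallel. They transmit exactly $\sum_{i\ge3}C_{P_i}$, which is $C_{L_1}$ because successive sets intersect.

Choose $t_i\in\bigcap_{j\ne i}L_j$. For $t\in[T]$, let $\phi(t)$ be the least $i$ with $t\notin L_i$. Then $\phi(t_i)=i$ and $\phi(L_i)\subseteq\{1,2,3\}\setminus\{i\}$. Given a three-period network with two-element labels, replace each label $\{1,2,3\}\setminus\{i\}$ by $L_i$. A flow in the old network gives one in the new network by moving coordinate $i$ to $t_i$. A flow in the new network gives one in the old network by summing coordinates over the fibers of $\phi$. So the value $\one_{t_2}-\one_{t_1}$ is feasible in the new network exactly when $\one_2-\one_1$ is feasible in the old one.

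Relabel the doubling network in this way and simulate its $L_1$ edges. The result has $O(m)$ vertices and edges, all labels lie in $\cP$, and $e_0$ remains a single edge with label $L_3$. Apply Lemma \ref{lem:real} with $v=X_m$, $v'=O$, $K=L_3$, $a=t_1$, $b=t_2$ and $J=\phi^{-1}(2)$. Both problems are feasible. In both, summing the minimizer over fibers gives a flow of value $\one_2-\one_1$ in the doubling network. By \eqref{eq:seed}, $\|f_{e_0}\|_\infty\ge2^m/T$. Hence $N(n)$, $W(n)$ and $V(n)\ge W(n)^2$ are all $\exp(\Omega(n))$.

\medskip
\textit{The two equivalences.} Sufficiency is Theorem \ref{thm:decomp}. A convex combination of clean comparisons has weights of absolute value at most 2, while $W(n)$ is unbounded outside Class I. An effect with a clean comparison has imputation variance at most $4nT$, while $V(n)$ is exponential in Class III. \qed

\subsection{Proof of Proposition \ref{p:univ}}

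Using binary expansions and auxiliary variables, write the system $M\xi=0$, $\eta=\ip\beta\xi$ as polynomially many relations of the forms $y+y'=y''$ and $y=0$. Build a three-period network with a vertex $O$, placed at the origin. For each variable $y$, add a vertex joined to $O$ with label $\{2,3\}$, so that its potential is $(y,0)$. An edge to $O$ labeled $\{1,2\}$ imposes $y=0$.

To impose $y+y'=y''$, add two vertices. Join the first to $O$ with label $\{1,2\}$ and to $y'$ with label $\{1,3\}$, which places it at $(0,y')$. Join the second to $y$ with label $\{1,2\}$ and to the first with label $\{2,3\}$, which places it at $(y,y')$. Finally, join the second to $y''$ with label $\{1,3\}$.

A flow of value $\one_2-\one_1$ from $\eta$ to $O$ exists exactly when $\eta=0$ in every solution. This holds exactly when $\beta$ is in the row space of $M$. Relabel the network as in the preceding proof and apply Lemma \ref{lem:real}(a). \qed

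\subsection{Proof of Proposition \ref{p:ex}}

Modify the doubling network as follows. Merge the two edges between $O$ and $X_0$ into one edge labeled $\{1,2,3\}$. Subdivide each edge $X_j'X_j$ by a new vertex $Z_j$, with label $\{1,3\}$ toward $X_j'$ and label $\{1,2,3\}$ toward $X_j$. Add $S-2m-1\ge23m$ further vertices, each joined to $X_m$ with label $\{1,2,3\}$. The graph is now bipartite. Take the $X_j$ and $X_j'$ as the $2m+1$ strata and the other vertices as units.

Pairs that are not edges adopt in period 2. Pairs labeled $\{1,2\}$ adopt in period 3, and the rest never adopt. There are $4m$ pairs labeled $\{2,3\}$ or $\{1,3\}$. The cells to be deleted are those omitted from these labels.

Before deletion, every unit is within distance 2 of $O$ in $H_3$, and every stratum is within distance 3. All unit-stratum resistances are thus at most 5. By Proposition \ref{p:bal}, each imputed effect has variance at most 12, and so does their average.

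After deletion, a potential that satisfies all edges places every vertex at the same point. Every treated pair is observed untreated in period 1. All effects therefore remain identified.

Now take \eqref{eq:double} with $\xi=1$. Place $Z_j$ at $X_j$ and the further units at $X_m$, and normalize $x(1)=0$ at every vertex. Let $\mu_{srt}=\alpha_{sr}+x_s(t)-x_r(t)$. We can choose $\alpha$ so that $\mu$ equals 1 at the cell $(O,X_0,1)$ and zero at every other remaining control cell. On treated cells, $\mu_{srt}=x_s(t)-x_r(t)$.

All values $x(t)$ lie in $[0,2^m]$, and they are at most $2^{m-1}$ for strata other than $X_m$. Hence $\mu\ge2^{m-1}$ on the treated cells of the further units, of which there are at least $92m^2$. There are at most $2(2m+1)^2\le18m^2$ other treated cells, and $\mu\ge-2^m$ on them. The average of $\mu$ over treated cells is therefore at least
\[
\tfrac56\,2^{m-1}-\tfrac16\,2^m=2^{m-2}.
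\]
Imputation reproduces $\mu$ exactly, so the average imputed counterfactual puts weight at least $2^{m-2}$ on the cell $(O,X_0,1)$. The estimated average effect has variance at least $4^{m-2}$. Lemma \ref{lem:flow}(c) turns both variance bounds into the stated risk bounds. \qed

\subsection{Proof of Proposition \ref{p:ppml}}

The doubling network has $3m+2$ vertices and $6m+2$ edges. Form the units and strata as in Lemma \ref{lem:real}(a), with $s_0=X_m$ and $v'=O$, so that $n=9m+5$. This time observe every cell. The pairs that represent edges and the pair $(O,r_0)$ never adopt. All other pairs adopt in period 2, and the target is $(o,2)$. For $0<\varepsilon<1$, set $Y_{srt}=\varepsilon$ if $r$ represents an edge whose label omits $t$, and $Y_{srt}=1$ otherwise. These outcomes depend only on $(r,t)$, so the model fits exactly.

Let $X$ be a full-rank matrix of fixed effects dummies on the control cells. The PPML equations are $X^\top(Y-\exp(Xb))=0$. At an exact fit, the implicit function theorem gives
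\[
X^\top\operatorname{diag}(Y)\,(d\log Y-X\,db)=0.
\]
The elasticities $w^\varepsilon$ of the imputed counterfactual are therefore weighted least squares prediction weights. They minimize $\sum w_{et}^2/Y_{et}$ among the weights on control cells that are unbiased for the target under the additive model.

A flow in the doubling network supplies unbiased weights supported on cells with $Y=1$. The minimum is thus bounded as $\varepsilon\to0$. It follows that $w^\varepsilon$ is bounded, and that each of its limit points is unbiased and vanishes on the cells with $Y=\varepsilon$. Each limit point therefore defines a flow of value $\one_2-\one_1$ in the doubling network. By \eqref{eq:seed}, the elasticity for the period-2 cell of unit $X_0$ in the stratum of $e_0$ tends to $2^m$. It exceeds $2^{m-1}$ for small $\varepsilon$. The bound for log-linear imputation is Theorem \ref{thm:decomp}(b). \qed

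\end{document}
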